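# A short proof, and a correction, of the adaptive rates in noisy quantum homodyne tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quantum homodyne tomography with efficiency $1/2<\eta\le 1$, Alquier, Meziani and Peyré estimate the density matrix by soft-thresholding averages of pattern functions. We give a short derivation of the rates of this estimator. The analytic work reduces to one exact integral of Laguerre functions and the Cauchy–Schwarz inequality. For $\eta=1$ we obtain their bound with a smaller power of the logarithm. For $\eta<1$ we show, on explicit states, that the rates they announce are false. We prove these rates with the constant $4\gamma=(1-\eta)/\eta$ replaced by $\operatorname{artanh}(4\gamma)$, and we show that no smaller constant is possible for this estimator.

## 1. Introduction

Homodyne tomography with inefficient detectors is an inverse problem that combines Radon inversion with Gaussian deconvolution. This note revisits the main theorem of Alquier, Meziani and Peyré [1, Theorem 2.1], which gives adaptive rates of convergence for this problem. We first recall the setting, and refer to [2, 3] for the physics.

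### 1.1. Physical background

In the Fock basis, the state of one mode of light is a self-adjoint, positive matrix $\rho=[\rho_{j,k}]_{j,k\ge0}$ of trace one. In particular $\|\rho\|_2^2:=\sum_{j,k}|\rho_{j,k}|^2\le1$.

An ideal homodyne measurement uses a phase $\Phi$, uniform on $[0,\pi]$, and returns a real random variable $X$. As in [1], the state and the law of $(X,\Phi)$ are linked by the standard reconstruction formula [2, 4]

$$\rho_{j,k}=\mathbb E\big[f_{j,k}(X)\,e^{i(j-k)\Phi}\big].\tag{1}$$

The *pattern functions* $f_{j,k}=f_{k,j}$ are given by $f_{j,k}(x)=\frac1{2\pi}\int\tilde f_{j,k}(t)e^{itx}dt$, where, for $j\ge k$,

$$\tilde f_{j,k}(t)=\pi(-i)^{j-k}\sqrt{\frac{2^{k-j}k!}{j!}}\;|t|\,t^{j-k}e^{-t^2/4}L_k^{j-k}(t^2/2).\tag{2}$$

Here $L_k^\alpha(u)=\sum_{l=0}^k\binom{k+\alpha}{k-l}(-u)^l/l!$ is the Laguerre polynomial.

### 1.2. Statistical model

The detectors have a known efficiency $\eta\in(1/2,1]$. One observes $n$ independent copies $(Y_\ell,\Phi_\ell)$ of $(Y,\Phi)$, where

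$$\frac{Y}{\sqrt\eta}=X+\sqrt{2\gamma}\,\xi,\qquad\gamma:=\frac{1-\eta}{4\eta}\in[0,\tfrac14),$$

and $\xi$ is a standard Gaussian variable independent of $(X,\Phi)$. The state belongs to

$$\mathcal R(C,B,r):=\big\{\rho\text{ quantum state}:\ |\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}\text{ for all }j,k\big\},$$

with $C\ge1$, $B>0$ and $0<r\le2$ unknown.

### 1.3. Outline of the results

Estimators based on (1) were studied for $\eta=1$ in [3], and thresholded versions by Kahn [5]. Pattern functions for $\eta<1$ go back to [6], and the rapid growth of the resulting statistical errors was observed in [7]. Aubry, Butucea and Meziani [8] treated the case of known $B$ and $r$. The procedure of [1] applies soft-thresholding [9] to their estimator.

The proof in [1] has two parts. The first is an oracle inequality, reached through six lemmas. The second is a pair of norm bounds imported from [8, Lemmas 4 and 5]:

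$$\sum_{j+k\le M}\|f_{j,k}\|_\infty^2=O(M^{10/3}),\qquad\sum_{j+k\le M}\|f^\eta_{j,k}\|_\infty^2=O(M^{1/3}e^{8\gamma M})\quad(\eta<1),\tag{3}$$

with $f^\eta_{j,k}$ as in Section 2.1. These bounds carry the analytic difficulty. Their derivation uses a comparison of differential equations and fine pointwise inequalities for Laguerre functions in three ranges of indices.

Our proof needs no pointwise estimate of a Laguerre function. We sum over the indices with $j+k$ fixed *before* estimating, and the relevant integral then has a closed form. Besides (1), the only results used are Hoeffding's inequality and the orthogonality of the Laguerre polynomials.

The closed form also reveals that **the second bound in (3) is false, and so are the two cases $\eta<1$ of [1, Theorem 2.1]**. That theorem therefore cannot be proved as stated. For the same estimator and under the same hypotheses, we prove the following.

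- For $\eta=1$, the bound of [1] holds, with a better logarithmic factor.
- For $\eta<1$ and each fixed tolerance level $\varepsilon$, both bounds of [1] hold, logarithmic factors included, once $4\gamma$ is replaced by
$$a:=\operatorname{artanh}(4\gamma)=\frac12\log\frac1{2\eta-1}.$$
- The constants can be taken independent of $\varepsilon$ if, in the case $\eta<1$, $r=2$, one factor $(\log n)^{1/3}$ is replaced by $(\log n)^{1/2}$.

We also prove that neither replacement can be avoided.

Section 2 recalls the estimator and states the results. Appendices A, B and D contain the whole proof of the rates. Appendix C contains the counterexamples and is not used in that proof.

## 2. Density matrix estimation

### 2.1. Adapted pattern functions

Let $f^\eta_{j,k}$ be the function with Fourier transform $\tilde f_{j,k}(t)e^{\gamma t^2}$. This transform is integrable because $\gamma<1/4$. For $j\ge k$ and $u\geq 0$, put

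$$g_{j,k}(u)=g_{k,j}(u):=\sqrt{k!/j!}\;u^{(j-k)/2}e^{-u/2}L_k^{j-k}(u).$$

Fourier inversion and the substitution $u=t^2/2$ in (2) give

$$\|f^\eta_{j,k}\|_\infty\le\int_0^\infty|g_{j,k}(u)|e^{2\gamma u}du,\qquad f^\eta_{k+2d,k}(0)=(-1)^d\int_0^\infty g_{k+2d,k}(u)e^{2\gamma u}du.\tag{4}$$

The constant $a$ already appears on the diagonal. Put $\sigma:=\frac12-2\gamma$, so that $1/\sigma=1+e^{2a}$. Then

$$f^\eta_{k,k}(0)=\int_0^\infty e^{-\sigma u}L^0_k(u)\,du=\frac1\sigma\Big(1-\frac1\sigma\Big)^k=(-1)^k(1+e^{2a})\,e^{2ak}.\tag{5}$$

For $M=2k$, the single term $\|f^\eta_{k,k}\|_\infty^2$ thus exceeds $e^{2aM}$. When $\eta<1$ we have $2a>8\gamma$, which refutes the second bound in (3). The faulty step in [8] treats the contribution of the frequencies $|t|>2\sqrt{j+k+1}$ as comparable to that of the lower frequencies.

### 2.2. Estimation procedure

Fix $r_0\in(0,2)$, $B_0>0$ and a tolerance level $\varepsilon\in(0,1)$. Set

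$$N:=\Big\lfloor\Big(\frac{\log n}{2B_0}\Big)^{2/r_0}\Big\rfloor,\qquad J(N):=\{(j,k)\in\mathbb N^2:\ j+k\le N-1\},$$

$$\Lambda_N:=\log\frac{2N(N+1)}\varepsilon,\qquad t_{j,k}:=2\|f^\eta_{j,k}\|_\infty\sqrt{\Lambda_N/n}.$$

The estimator $\tilde\rho^\eta$ of [1] vanishes outside $J(N)$, and is zero if $N=0$. For $(j,k)\in J(N)$, with the convention $0/0=0$,

$$\hat\rho^\eta_{j,k}:=\frac1n\sum_{\ell=1}^nf^\eta_{j,k}\Big(\frac{Y_\ell}{\sqrt\eta}\Big)e^{i(j-k)\Phi_\ell},\qquad\tilde\rho^\eta_{j,k}:=\frac{\hat\rho^\eta_{j,k}}{|\hat\rho^\eta_{j,k}|}\big(|\hat\rho^\eta_{j,k}|-t_{j,k}\big)_+.$$

(The phase must have the same sign here as in (1). The two signs differ in equations (3) and (13) of [1], whose proof treats them as equal.)

### 2.3. Main results

We begin with the oracle inequality of [1].

**Proposition 2.1.** *With probability at least $1-\varepsilon$, for all $I\subseteq J(N)$,*

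$$\|\tilde\rho^\eta-\rho\|_2^2\le4\sum_{(j,k)\in I}t_{j,k}^2+\sum_{(j,k)\notin I}|\rho_{j,k}|^2.$$

Appendix A proves it with the ideas of [1], applied to one entry at a time.

To state the rates, put $\Lambda:=\log(\log(n)/\varepsilon)$. For $\eta<1$, let $M=M(n)>0$ be the solution of

$$2aM+2BM^{r/2}=\log n.\tag{6}$$

**Theorem 2.1.** *Let $C\ge1$, $B\ge B_0$ and $r\in[r_0,2]$. There is a constant $\mathcal C$, depending only on $(\eta,C,B,r,B_0,r_0)$, with the following property. For all $\rho\in\mathcal R(C,B,r)$, $n\ge3$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$:*

*a) if $\eta=1$,*
$$\|\tilde\rho^\eta-\rho\|_2^2\le\mathcal C\,n^{-1}(\log n)^{6/r}\Lambda;$$

*b) if $\eta\in(\frac12,1)$ and $r=2$,*
$$\|\tilde\rho^\eta-\rho\|_2^2\le\mathcal C\,n^{-\frac B{a+B}}\big(\log n+(\log n)^{1/2}\Lambda\big);$$

*c) if $\eta\in(\frac12,1)$ and $r<2$,*
$$\|\tilde\rho^\eta-\rho\|_2^2\le\mathcal C\,e^{-2BM(n)^{r/2}}\big((\log n)^{2-r/2}+\Lambda\big).$$

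*In case c),*
$$M(n)=\frac{\log n}{2a}-\frac{2B}{(2a)^{1+r/2}}(\log n)^{r/2}+o\big((\log n)^{r/2}\big).$$

Appendix B contains the proof. We compare the three cases with [1].

In case a), the power of $\log n$ in [1] is $20/(3r)$, which is larger than $6/r$. The noiseless norm bound of order $M^{7/3}$ given in [3] would lower the power further, but we do not need it.

In cases b) and c), [1] has $4\gamma$ in place of $a$, and $(\log n)^{1/3}$ in front of $\Lambda$. For fixed $\varepsilon$, the term containing $\Lambda$ is negligible in both versions. The constants $4\gamma$ and $a$ are close for good detectors: they are about $0.1111$ and $0.1116$ at $\eta=0.9$. As $\eta\to1/2$, however, $4\gamma\to1$ while $a\to\infty$.

The next result shows that the changes are forced.

**Theorem 2.2.** *Let $\eta\in(\frac12,1)$, $B\ge B_0$ and $r\in[r_0,2]$. There is $c>0$ such that, for all large $n$, each of the following holds with probability at least $1-2/\Lambda_N$.*

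*i) If $\rho\in\mathcal R(1,B,r)$ is the diagonal state with $\rho_{k,k}$ proportional to $e^{-B(2k)^{r/2}}$, and $\varepsilon\in(0,1)$, then*
$$\|\tilde\rho^\eta-\rho\|_2^2\ge c\,e^{-2BM(n)^{r/2}}.$$

*ii) If $\rho\in\mathcal R(1,B,2)$ is the pure state $\rho_{j,k}=(1-e^{-2B})e^{-B(j+k)}$, and $\varepsilon\in[1/n,1)$, then*
$$\|\tilde\rho^\eta-\rho\|_2^2\ge c\,(\Lambda_N/n)^{\frac B{a+B}}(\log n)^{1/2}.$$

Appendix C contains the proof. Note that $\Lambda_N\to\infty$, so these probabilities tend to one.

Part i) shows that the rates in b) and c) are exact up to logarithmic factors. For $r=2$ the state in question is a thermal state. Up to logarithmic factors, the rates announced in [1] are $e^{-2BM_1^{r/2}}$, where $M_1$ solves (6) with $4\gamma$ in place of $a$. Since $4\gamma<a$, the difference $M_1^{r/2}-M^{r/2}$ is asymptotic to a positive multiple of $(\log n)^{r/2}$, and so is much larger than $\log\log n$. Hence, for fixed $\varepsilon$ and any constants, the probability that the announced bounds hold tends to zero. The same argument excludes every positive constant smaller than $a$.

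Part ii) concerns uniformity in $\varepsilon$. Take $\varepsilon=\exp(-(\log n)^{2/3})$ and $\theta=B/(a+B)$. The lower bound is then of order $n^{-\theta}(\log n)^{1/2+2\theta/3}$. Case b) with the power $1/3$ would give $O(n^{-\theta}\log n)$, which is impossible when $B>3a$.

These lower bounds concern the estimator $\tilde\rho^\eta$ only. We make no claim about minimax rates.

## Appendix A. Proof of Proposition 2.1

Since $\mathbb E\,e^{it\sqrt{2\gamma}\,\xi}=e^{-\gamma t^2}$, Fourier inversion and Fubini's theorem give $\mathbb E f^\eta_{j,k}(x+\sqrt{2\gamma}\,\xi)=f_{j,k}(x)$ for every $x$. By (1), for $(j,k)\in J(N)$, the entry $\hat\rho^\eta_{j,k}$ is therefore an average of $n$ independent variables with mean $\rho_{j,k}$ and modulus at most $\|f^\eta_{j,k}\|_\infty$.

Hoeffding's inequality [10] states that an average of $n$ independent variables with values in $[-b,b]$ deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/(2b^2)}$. We apply it to the real and imaginary parts, with $s=t_{j,k}/\sqrt2$:

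$$\mathbb P\big(|\hat\rho^\eta_{j,k}-\rho_{j,k}|>t_{j,k}\big)\le4e^{-\Lambda_N}=\frac{\varepsilon}{|J(N)|}.$$

So, with probability at least $1-\varepsilon$, for every $(j,k)\in J(N)$ the closed disc with centre $\hat\rho^\eta_{j,k}$ and radius $t_{j,k}$ contains $\rho_{j,k}$. The number $\tilde\rho^\eta_{j,k}$ is the projection of $0$ onto this disc. The disc has diameter $2t_{j,k}$, and the projection is $1$-Lipschitz and fixes $\rho_{j,k}$. Hence

$$|\tilde\rho^\eta_{j,k}-\rho_{j,k}|\le\min\big(2t_{j,k},|\rho_{j,k}|\big).$$

Outside $J(N)$ the error is $|\rho_{j,k}|$. Summing the squares gives the result. $\square$

## Appendix B. Proof of Theorem 2.1

The symbol $\lesssim$ hides a constant depending only on $(\eta,C,B,r,B_0,r_0)$. We work on the event of Proposition 2.1. The choice $I=\emptyset$ bounds the squared error by $1$, and $\Lambda\ge\log\log3>0$. We may therefore assume that $n$ exceeds a constant independent of $\varepsilon$ and $\rho$.

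Let $1\le x\le x_n:=(\log n/(2B))^{2/r}$. Since $B\ge B_0$ and $r\ge r_0$, the set $I=\{(j,k):j+k+1\le x\}$ is contained in $J(N)$. There are $m$ pairs with $j+k=m-1$, and $y^{r/2}\le(m-1)^{r/2}+2$ for $y\in[m,m+1]$. Thus

$$\sum_{(j,k)\notin I}|\rho_{j,k}|^2\le C^2\sum_{m>x}me^{-2B(m-1)^{r/2}}\le C^2e^{4B}\int_x^\infty ye^{-2By^{r/2}}dy\lesssim x^{2-r/2}e^{-2Bx^{r/2}}.$$

The last step holds because the ratio of the integral to the final expression is continuous on $[1,\infty)$ and tends to $1/(Br)$, by l'Hôpital's rule.

We bound the thresholds by summing Lemma 2 of Appendix D over $m\le x$. As $\Lambda_N\lesssim\Lambda$, we obtain

$$\|\tilde\rho^\eta-\rho\|_2^2\lesssim x^{2-r/2}e^{-2Bx^{r/2}}+\frac\Lambda n\times\begin{cases}x^3,&\eta=1,\\ \sqrt x\,e^{2ax},&\eta<1.\end{cases}\tag{7}$$

It remains to choose $x$. When $\eta<1$, equation (6) gives $M\to\infty$, $M\le x_n$, $M\lesssim\log n$ and $e^{2aM}/n=e^{-2BM^{r/2}}$.

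*a) The case $\eta=1$.* Take $x=x_n$ in (7). Then $e^{-2Bx^{r/2}}=1/n$ and $x^{2-r/2}\le x^3\lesssim(\log n)^{6/r}$.

*b) The case $\eta<1$, $r=2$.* Take $x=M=\log n/(2a+2B)$. Then $e^{2ax}/n=e^{-2Bx}=n^{-B/(a+B)}$.

*c) The case $\eta<1$, $r<2$.* Take $x=M-\log(M)/(4a)$. Then

$$\frac{\sqrt x\,e^{2ax}}n\le\frac{e^{2aM}}n=e^{-2BM^{r/2}},\qquad x^{r/2}\ge xM^{r/2-1}=M^{r/2}-o(1),$$

and (7) gives the bound. Finally, (6) implies $M\sim\log n/(2a)$. Inserting this in the term $2BM^{r/2}$ of (6) yields the expansion of $M(n)$. $\square$

## Appendix C. Proof of Theorem 2.2

Both parts rest on the fact that small entries are erased:

$$|\rho_{j,k}|\le t_{j,k}/2\quad\Longrightarrow\quad\mathbb P(\tilde\rho^\eta_{j,k}\ne0)\le1/\Lambda_N.\tag{8}$$

This is trivial outside $J(N)$. Inside $J(N)$, a nonzero value requires $|\hat\rho^\eta_{j,k}-\rho_{j,k}|>t_{j,k}/2$. Since $\mathbb E|\hat\rho^\eta_{j,k}-\rho_{j,k}|^2\le\|f^\eta_{j,k}\|_\infty^2/n=t_{j,k}^2/(4\Lambda_N)$, Chebyshev's inequality gives (8).

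*i)* We have $\rho_{k,k}=Z^{-1}e^{-B(2k)^{r/2}}$ with a normalising constant $Z\ge1$. Take $k=\lceil M/2\rceil$. By (5), (6) and $\Lambda_N\ge1$,

$$t_{k,k}/2\ge e^{aM}n^{-1/2}=e^{-BM^{r/2}}\ge\rho_{k,k}.$$

By (8), $\tilde\rho^\eta_{k,k}=0$ with probability at least $1-1/\Lambda_N$. Since $2k\le M+2$, the squared error is then at least $\rho_{k,k}^2\ge Z^{-2}e^{-4B}e^{-2BM^{r/2}}$.

*ii)* We first extend (5) to a band around the diagonal. For integers $p\ge1$ and $0\le d\le\sqrt{p/2}$, we claim that

$$|f^\eta_{p+d,p-d}(0)|\ge e^{2ap}.\tag{9}$$

Put $q=e^{2a}>1$, so that $\sigma=1/(1+q)$, and let $c_k=\int_0^\infty u^de^{-\sigma u}L_k^{2d}(u)\,du$. We use the generating function [11, Chapter 22]

$$\sum_{k\geq 0}L_k^\alpha(u)w^k=(1-w)^{-\alpha-1}e^{-uw/(1-w)}.$$

For small $|w|$ it may be integrated term by term against $u^de^{-\sigma u}$, because $|L_k^\alpha(u)|\le L_k^\alpha(-u)$. With $w=-z/q$ this gives

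$$\sum_{k\geq 0}c_k\Big(-\frac zq\Big)^k=d!\,(1+q)\,q^d\,\frac{A(z)^d}{1-z},\qquad A(z):=\frac{1+q}{(1-z)(q+z)}=\frac1{1-z}+\frac1{q+z}.$$

The Taylor coefficients of $A$ are nonnegative, and $\frac{A(z)}{1-z}=\frac1{(1-z)^2}+\frac{A(z)}{1+q}$. By induction on $d$, the coefficients of $A(z)^d/(1-z)$ are at least those of $(1-z)^{-d-1}$. Hence $|c_k|\ge(1+q)q^{k+d}(k+d)!/k!$. Taking $k=p-d$ in (4), we get

$$\frac{|f^\eta_{p+d,p-d}(0)|^2}{(1+q)^2q^{2p}}\ge\frac{(p!)^2}{(p+d)!\,(p-d)!}=\prod_{l=1}^d\Big(1-\frac d{p+l}\Big)\ge1-\frac{d^2}p\ge\frac12,$$

which proves (9).

Now take $p=\lceil\log(n/\Lambda_N)/(4a+4B)\rceil$. This is of order $\log n$, because $\varepsilon\ge1/n$. For $0\le d\le\sqrt{p/2}$, inequality (9) gives

$$t_{p+d,p-d}/2\ge e^{2ap}\sqrt{\Lambda_N/n}\ge e^{-2Bp}\ge\rho_{p+d,p-d}.$$

By (8) and Markov's inequality, with probability at least $1-2/\Lambda_N$ at least half of these entries are estimated by zero. The squared error is then at least

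$$\tfrac12\sqrt{p/2}\,(1-e^{-2B})^2e^{-4Bp}\ge c\,(\log n)^{1/2}(\Lambda_N/n)^{B/(a+B)}.\qquad\square$$

## Appendix D. Technical lemmas

The first lemma is classical in substance, since it is an integrated form of Mehler's formula for the planar harmonic oscillator. We give a direct proof by finite sums.

**Lemma 1.** *For every integer $m\ge1$ and $0<|s|<1$,*

$$K_m(s):=\sum_{j+k=m-1}\int_0^\infty g_{j,k}(u)^2e^{su}du=\frac{e^{2m\operatorname{artanh}s}-1}{2s}.$$

*Proof.* Let $j\ge k$ and $\alpha=j-k$. The polynomials $L_l^\alpha$ are orthogonal for the weight $x^\alpha e^{-x}$ on $(0,\infty)$, with squared norms $(l+\alpha)!/l!$. They also satisfy the multiplication formula

$$L_k^\alpha(\lambda x)=\sum_{p=0}^k\binom jp\lambda^{k-p}(1-\lambda)^pL^\alpha_{k-p}(x).$$

Both facts are in [11, Chapter 22]. The second follows from the binomial theorem: the coefficient of $(-x)^l/l!$ on the right is $\binom j{k-l}\sum_p\binom{k-l}p\lambda^{k-p}(1-\lambda)^p=\binom j{k-l}\lambda^l$.

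Take $\lambda=1/(1-s)$, so that $1-\lambda=-s\lambda$, and substitute $u=\lambda x$. Orthogonality gives

$$\int_0^\infty g_{j,k}(u)^2e^{su}du=\lambda^{\alpha+1}\frac{k!}{j!}\int_0^\infty x^\alpha e^{-x}L_k^\alpha(\lambda x)^2dx=\lambda^{j+k+1}\sum_{p\ge0}\binom jp\binom kps^{2p}.$$

The result is symmetric in $j$ and $k$, so it holds for all pairs. Counting the $(2p+1)$-element subsets of $\{1,\dots,m\}$ by their middle element shows that $\sum_{j+k=m-1}\binom jp\binom kp=\binom m{2p+1}$. Therefore

$$K_m(s)=\lambda^m\sum_{p\ge0}\binom m{2p+1}s^{2p}=\frac{(1+s)^m-(1-s)^m}{2s\,(1-s)^m}.\qquad\square$$

The second lemma replaces (3). It uses the Cauchy–Schwarz inequality with an adjustable weight, a device familiar from Hardy's proof of Carlson's inequality [12].

**Lemma 2.** *Let $S_m:=\sum_{j+k=m-1}\|f^\eta_{j,k}\|_\infty^2$. There is a constant $C_\eta$ such that, for all $m\ge1$,*

$$S_m\le C_\eta\,m^2\quad\text{if }\eta=1,\qquad\qquad S_m\le C_\eta\sqrt m\,e^{2am}\quad\text{if }\tfrac12<\eta<1.$$

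*Proof.* For $h>0$ and $v\in\mathbb R$ we have $\int e^{-h|u-v|}du=2/h$ and $e^{h|u-v|}\le e^{h(u-v)}+e^{-h(u-v)}$. By (4) and the Cauchy–Schwarz inequality,

$$S_m\le\frac2h\Big(e^{-hv}K_m(4\gamma+h)+e^{hv}K_m(4\gamma-h)\Big).\tag{10}$$

If $\eta=1$, take $v=0$ and $h=\tanh(1/m)\ge\tanh(1)/m$. Lemma 1 gives $K_m(-h)\le K_m(h)\le e^2/(2h)$, so $S_m\le2e^2/h^2$.

If $\eta<1$, take $h=\delta/\sqrt m$ with $\delta=\frac12\min(4\gamma,1-4\gamma)$, and $v=2m\operatorname{artanh}'(4\gamma)$. Let $\kappa$ be the maximum of $\operatorname{artanh}''$ on $[4\gamma-\delta,4\gamma+\delta]$. Taylor's formula gives

$$2m\operatorname{artanh}(4\gamma\pm h)\le2am\pm hv+\kappa\delta^2.$$

Since $4\gamma\pm h\ge2\gamma$, Lemma 1 bounds each of the two terms in the parenthesis of (10) by $e^{\kappa\delta^2}e^{2am}/(4\gamma)$. As $2/h=2\sqrt m/\delta$, the result follows. $\square$
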